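# Rescheduling Loops under Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A loop of a term rewrite system disproves termination under an evaluation strategy if all its iterations obey the strategy. This condition is known to be decidable for the usual strategies, but it takes the order of the steps as given. We ask whether the steps of a loop can be *rescheduled* into an infinite derivation that obeys the strategy. Such a derivation need not be periodic, and it may exist even if the system has no loop under the strategy.

We answer the question for left-linear systems and deterministic loops, which include all loops whose rules do not overlap at the root. Schedulability is decidable for the leftmost-outermost, innermost, leftmost-innermost, and (max-)parallel-innermost strategies. It is $\Pi^0_1$-complete for the outermost and (max-)parallel-outermost strategies and for forbidden patterns, even for ground cycles.

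## 1 Introduction

A *loop* $t\to^+C[t\mu]$ of a term rewrite system (TRS) can be iterated forever. Whether all iterations respect a strategy was shown decidable for innermost rewriting in [14], and for outermost and context-sensitive rewriting in [15]. Thiemann, Sternagel, Giesl, and Schneider-Kamp [16] added the leftmost, parallel, and max-parallel variants, as well as forbidden patterns [6].

The running example of [16] is a faulty factorial program. Four different loops are given for it, one each for the leftmost-outermost, leftmost-innermost, max-parallel-outermost, and max-parallel-innermost strategy. All four unfold the same recursion, and they differ mainly in when its steps are taken. This suggests a question that seems not to have been studied: *given one loop, can we decide whether its steps can be arranged into an infinite derivation under a given strategy?* Steps may be moved across iterations or left out. A step that is postponed until its redex has been copied may be performed in each copy.

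**Example 1.** Consider the TRS

$$\mathsf f(x)\to\mathsf g(x,x),\qquad \mathsf g(\mathsf 0,y)\to\mathsf f(\mathsf h(y)),\qquad \mathsf h(\mathsf 0)\to\mathsf 0,\qquad \mathsf g(\mathsf h(\mathsf 0),\mathsf 0)\to\mathsf{stop}.$$

It has the loop $\mathsf f(\mathsf 0)\to\mathsf g(\mathsf 0,\mathsf 0)\to\mathsf f(\mathsf h(\mathsf 0))\to\mathsf f(\mathsf 0)$, whose last step is not outermost. We will see that the TRS has no leftmost-outermost loop at all. But postponing the $\mathsf h$-steps gives an infinite leftmost-outermost derivation, made of the segments

$$\mathsf f(\mathsf h^n(\mathsf 0))\to\mathsf g(\mathsf h^n(\mathsf 0),\mathsf h^n(\mathsf 0))\to^n\mathsf g(\mathsf 0,\mathsf h^n(\mathsf 0))\to\mathsf f(\mathsf h^{n+1}(\mathsf 0)).$$

If the last rule is replaced by $\mathsf g(\mathsf h(\mathsf 0),\mathsf h(\mathsf h(y)))\to\mathsf{stop}$, the loop is unchanged, but leftmost-outermost evaluation of $\mathsf f(\mathsf 0)$ terminates. So the answer depends on redexes that never occur in the loop.

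Two further lines of work are related. Non-looping non-termination can be proved by searching for pattern rules [3] or tree automata [4]; see [11] for certification. These methods do not decide what can be obtained from a given loop. Hyper-normalization theorems [7, 13] allow steps that violate the leftmost-outermost strategy to be ignored, but only for systems on which this strategy is normalizing. They do not apply to Example 1, where $\mathsf f(\mathsf 0)$ has the normal form $\mathsf{stop}$.

Section 2 defines schedulability. Section 3 describes the steps of a loop in monadic second-order logic. For left-linear TRSs and deterministic loops, we then decide schedulability for the leftmost-outermost strategy (Section 4) and the innermost strategies (Section 5). Section 6 shows that, on the same class, it is undecidable for the remaining outermost strategies. Section 7 concludes.

## 2 Preliminaries

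We use the notation of [1]. **Throughout, $\mathcal R$ is a finite left-linear TRS.** A *function position* of a term is a position that carries a function symbol.

A parallel-outermost step contracts a non-empty set of outermost redexes, and a max-parallel-outermost step contracts all of them. The innermost variants are analogous. About forbidden patterns we only need two facts: their rewrite relation is decidable, and outermost rewriting is a special case [6].

Fix a loop $t\to^m C[t\mu]$ with $m\ge1$, given with its rules and positions. Its *induced derivation* is

$$t\to^m C[t\mu]\to^m C[C\mu[t\mu^2]]\to^m\cdots.$$

To recognize a step after it has been moved, we name it by its rule and the symbol occurrences it consumes. In turn, a symbol occurrence is named by the step that created it. This idea comes from Lévy's labels [8, 9] and from unfoldings of Petri nets [5]. In contrast to Lévy's labelling, a collapsing step leaves no trace here.

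**Definition 2 (Labels and events).** For each function position $q$ of $t$ there is an *initial label* $z_q$ for the symbol at $q$. Let $\rho$ be a rule $\ell\to r$, and let $a_1,\dots,a_k$ be labels for the function symbols of $\ell$, in preorder. Then $e=\rho(a_1,\dots,a_k)$ is an *event* with *root* $a_1$. For each function position $q$ of $r$, the event *creates* the label $e.q$ for the symbol at $q$.

A *labelled term* has labels in place of function symbols. We regard an event as the rule $\ell\to r$ with its symbols labelled as above. Notions such as redex, normal form, and outermost always refer to $\mathcal R$ and ignore the labels.

Let $t_0$ be $t$ with its initial labels. By left-linearity, every derivation from $t$ lifts uniquely to a derivation from $t_0$. So each of its steps has an event.

**Definition 3 (Replays and schedulability).** Let $E$ be the set of events of the induced derivation. A *replay* is a derivation from $t_0$ that uses only events of $E$. The loop is *$\mathcal S$-schedulable* if some infinite replay respects the strategy $\mathcal S$. It is *deterministic* if no two different events of $E$ apply at the root of the same labelled term.

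A loop is deterministic if the left-hand sides of the different rules *used in it* do not unify after renaming. These rules may overlap below the root, and the other rules of $\mathcal R$ may overlap arbitrarily.

An $\mathcal S$-schedulable loop disproves termination under $\mathcal S$. Every $\mathcal S$-loop in the sense of [15, 16] is $\mathcal S$-schedulable, since its induced derivation is a replay. The new criterion is strictly stronger, even if one may search through all loops.

**Proposition 4 (Rescheduling adds power).** *The loop of Example 1 is deterministic and leftmost-outermost-schedulable, but its TRS has no leftmost-outermost loop.*

*Proof.* The rules do not overlap at the root. Index the initial symbols by $0$ and those created in the $n$-th iteration by $n$. Then $E$ consists of

$$\mathsf f_n(x)\to\mathsf g_{n+1}(x,x),\qquad \mathsf g_{n+1}(\mathsf 0_n,y)\to\mathsf f_{n+1}(\mathsf h_{n+1}(y)),\qquad \mathsf h_{n+1}(\mathsf 0_n)\to\mathsf 0_{n+1}.$$

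The derivation in Example 1 passes through the terms $\mathsf f_n(\mathsf h_n(\cdots\mathsf h_1(\mathsf 0_0)\cdots))$ and uses only these events.

Now consider any infinite leftmost-outermost derivation. Only the terms $\mathsf h^k(\mathsf 0)$ reduce to $\mathsf 0$. So if no redex $\mathsf f(\mathsf h^k(\mathsf 0))$ is contracted, then no newly created $\mathsf g$ is ever contracted. Renaming these symbols to $\mathsf g'$ gives an infinite derivation in a system that terminates by a lexicographic path order, which is impossible.

Hence some $\mathsf f(\mathsf h^k(\mathsf 0))$ is contracted, say at position $p$. From then on the subterm at $p$ is reducible and has root $\mathsf f$ or $\mathsf g$. Neither symbol occurs below the root of a left-hand side, so the derivation stays in this subterm. The numbers of $\mathsf h$-steps between consecutive $\mathsf f$-steps are then $k,k+1,\dots$. Thus the sequence of rules is not periodic. ∎

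## 3 The Events of a Loop

Although replays need not be periodic, the set $E$ has a periodic structure. Labels and events are terms over the variables $Z=\{z_q\}$, where each rule name and each suffix "$.q$" is a function symbol.

Let $p$ be the position of the hole in $C$. Perform one iteration from $t_0$, with events $e_1,\dots,e_m$. Let $\lambda$ be the substitution that maps $z_q$ to the label found afterwards at position $pq$. Later iterations perform the same steps on differently labelled instances of $t$. By induction, iteration $n+1$ has the events $e_i\lambda^n$.

Let $U_0$ consist of $Z$, the events $e_i$, and the labels they create. This finite set is closed under subterms and contains all $z_q\lambda$. The labels and events of the induced derivation form the set

$$U=\{u\lambda^n\mid u\in U_0,\ n\in\mathbb N\}.$$

We call $(u,n)$ a *code* of $u\lambda^n$. Different codes may denote the same element. Comparing them leads to the identity problems of [14], for which we need an explicit bound. It follows from the usual counting of variables in unification.

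**Lemma 5 (Identity problems).** *Let $d=|Z|$, and let $u,v$ be terms over $Z$. If $u\lambda^n=v\lambda^n$ for some $n$, then $u\lambda^d=v\lambda^d$.*

*Proof.* The sets $K_n=\{(u,v)\mid u\lambda^n=v\lambda^n\}$ form an increasing chain. We have $(u,v)\in K_{n+1}$ iff $(u\lambda,v\lambda)\in K_n$. Hence the chain is constant as soon as two consecutive members agree.

Suppose that $K_0\subsetneq\dots\subsetneq K_{d+1}$, and choose an equation from each $K_n\setminus K_{n-1}$. Unify these $d+1$ equations one after another. The most general unifier of the first $n-1$ equations is more general than $\lambda^{n-1}$, so it does not solve the $n$-th. Thus each equation eliminates a further variable. But there are only $d$ variables. ∎

Consider a relation between elements and subsets of $U$. Represent an element by any of its codes and a subset by the set of all its codes, which is a finite tuple of subsets of $\mathbb N$. We call the relation *definable* if we can compute monadic second-order formulas over $(\mathbb N,<)$ that express it. By Büchi's theorem [2], the truth of such sentences is decidable.

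**Lemma 6 (Events are definable).** *The following are definable: equality on $U$, each element of $Z$, the set $E$, the relations $x=\rho(y_1,\dots,y_k)$ and $x=y.q$ on $U$, and infiniteness of a subset of $U$.*

*Proof.* For $u,v\in U_0$ we describe $I=\{(i,j)\mid u\lambda^i=v\lambda^j\}$.

The number of function symbols in $u\lambda^n$ never decreases with $n$. It increases exactly when $u\lambda^n$ contains a variable that $\lambda$ maps to a non-variable. The sets of variables of the terms $u\lambda^n$ are ultimately periodic, so we can decide whether this number is bounded.

- If it is bounded for both $u$ and $v$, both sequences of terms are ultimately periodic. Then $I$ is a computable finite union of products of ultimately periodic sets.
- If it is bounded for exactly one of them, then $I=\emptyset$.
- Otherwise, let $k\ge0$. By Lemma 5, $(i,i+k)\in I$ implies $u\lambda^d=v\lambda^{d+k}$. Comparing sizes gives a computable bound on $k$. For each $k$, the set of such $i$ is empty or has the form $\{i\mid i\ge i_0\}$ with $i_0\le d$. Pairs $(j+k,j)$ are symmetric.

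In each case $I$ is definable. This gives equality, and hence the elements of $Z$ and the set $E$.

Since $z\lambda^n=(z\lambda)\lambda^{n-1}$, every non-variable element of $U$ has a code $(u,n)$ with $u$ not a variable. Its arguments have the codes $(u|_i,n)$, which gives the two relations. Finally, a set is infinite iff for every $n$ it has an element without a code $(u,i)$ with $i\le n$. ∎

Definable relations are closed under Boolean operations and under quantification over elements and subsets of $U$. The same holds for $U\times\Gamma$ with $\Gamma$ finite. In particular, reachability in a definable graph on $U\times\Gamma$ is definable, and so is the least fixed point of a definable monotone operator on its subsets.

## 4 Leftmost-Outermost Replays

Let the loop be deterministic. For labelled terms, write $s\rightsquigarrow s'$ for a leftmost-outermost step with an event of $E$. This relation is a partial function. The *run* of $s$ is its maximal $\rightsquigarrow$-derivation. A finite run ends in a normal form, or in a term whose leftmost-outermost redex has no event in $E$.

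We must decide whether the run $t_0\rightsquigarrow t_1\rightsquigarrow\cdots$ is infinite. Let $X_n$ be the set of events of its first $n$ steps, and let $X_\omega=\bigcup_nX_n$.

The terms $t_n$ can contain arbitrarily much postponed work. We first show that this work can be reconstructed from a single label. We then simulate the run by recursive procedures that pass only one element of $U$ at a time. The termination of such procedures is definable.

### 4.1 Labels Determine Terms

A label may be created many times, in different copies of a subterm. Nevertheless, it always heads the same term at the moment of its creation.

**Lemma 7 (Terms of labels).** *There are labelled terms $T(a)$ and $T(e)$, for the labels and events of the run of $t_0$, with $T(z_q)=t_0|_q$ and $T(e.q)=T(e)|_q$, such that the following hold.*

1. *Each subterm of $t_n$ with root label $a$ is reached from $T(a)$ by $\rightsquigarrow$-steps below the root, with events in $X_n$.*
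2. *Each step whose event $e$ has root $a$ contracts the first term on the run of $T(a)$ that is itself a redex. Its contractum is $T(e)$.*
3. *Suppose that a step contracts $s$ by a rule $\ell\to r$, that $\ell|_{oj}$ is a variable, and that $c$ is the label of $s$ at $o$. Then $s|_{oj}$ is a normal form or equals $T(c)|_j$.*

*Proof.* Let $p_n$ be the position of the step leading to $t_n$, and let $p_0=\varepsilon$. We define $T$ and prove the claims by induction on $n$, together with:

4. If a position $oj$ of $t_n$ is not a prefix of $p_n$, and $c$ is the label at $o$, then $t_n|_{oj}$ is a normal form or equals $T(c)|_j$.

For $t_0$, claims 1 and 4 are immediate. Let the next step contract $s=t_n|_p$, with event $e$ and root $a$.

By claim 1, $s$ is reached from $T(a)$ by outermost steps below the root. So it is the first term on that run which is a redex. Its contractum therefore depends only on $e$, which gives claim 2.

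Claim 1 holds for the created labels by definition. For a subterm strictly above $p$, the step is a $\rightsquigarrow$-step below its root. All other subterms are unchanged or copied. So claim 1 holds for $t_{n+1}$.

Let $oj$ be a variable position of the left-hand side. If $poj$ were a prefix of $p_n$, then by left-linearity $t_{n-1}|_p$ would already be a redex. The step at $p_n$ would then not be outermost. So claim 4 applies at $poj$ and at all positions below it. This gives claim 3, and it gives claim 4 inside the copied arguments in $t_{n+1}$. For the arguments of created labels, claim 4 holds by definition.

It remains to prove claim 4 for a position $oj$ parallel to $p$. The subterm and the label above it are unchanged, so we may assume that $oj$ is a prefix of $p_n$. Then $p$ is not left of $oj$, since otherwise $s$ would be a redex of $t_{n-1}$ left of $p_n$. Hence $oj$ is left of $p$, and the subterm there is a normal form. ∎

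### 4.2 Simulating the Replay

Let $D$ be the maximal length of a position in a left-hand side. The *top* of a labelled term is its part at positions of length at most $D$, where a node is *marked* if the subterm there is a normal form. The *shape* of a top is obtained by replacing labels by their function symbols. Only the variables of $t$ occur, so there are finitely many shapes.

By left-linearity, the shape of a term determines whether it is a redex, and its top determines which event applies at its root. Moreover, $a$ and the tops $w_i$ of terms $s_i$ determine the top of $a(s_1,\dots,s_k)$. We denote it by $a(w_1,\dots,w_k)$. Let $\mathit{All}$ be the set of all shapes and $\mathit{Red}$ the set of shapes of redexes.

For a set $P$ of shapes, the *$P$-stop* of $s$ is the first term on the run of $s$ whose shape is in $P$. If there is no such term, it is the last term of the run, provided that the run is finite. The set $P$ tells a subterm when its context will interrupt it.

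The following procedures are meant to return the tops of the $P$-stops of $T(a)$, $T(a)|_i$, and $T(e)|_q$, respectively. We call these three terms the *terms of the calls*. The procedures themselves do not refer to $T$.

**Eval$(a,P)$**, where $a$ has arity $k$:

1. For $i=1,\dots,k$, set $w_i:=\mathrm{Arg}(a,i,\mathit{All})$.
2. For $i=1,\dots,k$, set $w_i:=\mathrm{Arg}(a,i,P_i)$, and leave the loop if the root of $w_i$ is unmarked. Here $P_i$ consists of the shapes which, in place of $w_i$, give $a(w_1,\dots,w_k)$ a shape in $P\cup\mathit{Red}$.
3. Set $w:=a(w_1,\dots,w_k)$. If the shape of $w$ is not in $P$ and some $e\in E$ applies at its root, return $\mathrm{Rhs}(e,\varepsilon,P)$. Otherwise return $w$.

**Arg$(a,i,P)$:**

- If $a=e.q$, return $\mathrm{Rhs}(e,qi,P)$.
- If $a=z_q$, return the marked node $t|_{qi}$ if this is a variable, and $\mathrm{Eval}(z_{qi},P)$ otherwise.

**Rhs$(e,q,P)$**, where $e$ has rule $\ell\to r$ and root $a$:

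- If $r|_q$ is not a variable, return $\mathrm{Eval}(e.q,P)$.
- Otherwise let $r|_q=\ell|_{oj}$, and let $c$ be the label that $e$ gives to position $o$ of $\ell$. If $\mathrm{Eval}(a,\mathit{Red})$ has a mark at $oj$, return $\mathrm{Arg}(c,j,\emptyset)$. If not, return $\mathrm{Arg}(c,j,P)$.

The last case recomputes a piece of the past, so arguments never have to be stored.

For $n\le\omega$, a call is *$n$-bounded* if both of the following hold:

- Its first parameter is an initial label, an event of $X_n$, or a label created by such an event.
- The run of its term uses only events of $X_n$ up to the stop, or throughout if there is no stop.

**Lemma 8 (Correctness of the simulation).** *An $\omega$-bounded call terminates iff its term has a stop. In that case it returns the top of the stop.*

*Proof.* We first establish the following claim.

(∗) Suppose that a call is $n$-bounded and its subcalls so far have returned the tops of their stops. Then its next subcall is $n$-bounded. If there is no further subcall, the call has a stop and returns its top.

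In Eval, line 1 yields the tops of the arguments of $T(a)$. While a term is not a redex, its run is the run of its first non-normal argument, performed in context. So line 2 follows the run of $T(a)$ through one argument after another. Once the shape lies in $P\cup\mathit{Red}$, all remaining subcalls stop after zero steps. If the run of an argument ends in a non-normal term before that, the run of $T(a)$ ends too. Hence $w$ is the top of the $(P\cup\mathit{Red})$-stop of $T(a)$.

This is also the $P$-stop, unless line 3 finds an event $e$. In that case $e\in X_n$, and the run continues with $T(e)$ by Lemma 7(2). This proves (∗) for Eval.

For Arg and the first case of Rhs, (∗) follows from the definition of $T$. In the second case of Rhs, choose a step $t_k\rightsquigarrow t_{k+1}$ with event $e$ and $k<n$. Let $s$ be its redex, so that $T(e)|_q=s|_{oj}$. By Lemma 7(1, 2), the call $\mathrm{Eval}(a,\mathit{Red})$ is $k$-bounded and has the stop $s$. There are two possibilities.

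- The term $s|_{oj}$ is normal. By Lemma 7(1), applied to $s|_o$, it ends the run of $T(c)|_j$, and $\mathrm{Arg}(c,j,\emptyset)$ is $k$-bounded. A normal form is its own $P$-stop.
- The term $s|_{oj}$ is not normal. By Lemma 7(3) it equals $T(c)|_j$, so $\mathrm{Arg}(c,j,P)$ has the same term and stop as its caller.

This proves (∗).

Now let an $\omega$-bounded call have a stop. Then it is $n$-bounded for a least finite $n$. We use induction on the lexicographically ordered tuple

$$(n,\ \text{number of steps to the stop},\ \text{size of the term},\ \text{weight}).$$

The weight is $0$ for Eval, and the size of the first parameter otherwise.

An Arg-subcall of Eval needs no more steps and has a smaller term. The Rhs-subcall of Eval needs fewer steps. The subcalls $\mathrm{Eval}(a,\mathit{Red})$ and, in the marked case, $\mathrm{Arg}(c,j,\emptyset)$ decrease $n$. Every other subcall has the same term and stop and a smaller weight. So the call terminates, and its result is correct by (∗).

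Conversely, suppose that some terminating $\omega$-bounded call has no stop, and choose one of minimal recursion depth. Consider its subcalls in order. Each is $\omega$-bounded by (∗), has a stop by minimality, and is therefore correct. Then (∗) gives a stop for the call itself, a contradiction. ∎

### 4.3 Deciding Termination of the Simulation

The results of the procedures are tuples of labels, whereas monadic logic only provides fixed points on sets of single elements. We therefore record where each label of a result comes from, instead of recording the label.

**Lemma 9 (The simulation is definable).** *The relation "this call terminates with result $w$" is definable.*

*Proof.* Each procedure body makes a bounded number of subcalls. The *record* of an execution of a body consists of the call, the shapes returned by its subcalls, and the event found in line 3 of Eval, if any. That event determines the parameter $a$, which is its root. So a record is an element of $U\times\Gamma$ for a finite set $\Gamma$.

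A record determines the subcalls and the shape of the result. For each function position of the result it also determines a *source*. The source is either the parameter $a$ of Eval, or a specific position in the result of a specific subcall. By Lemma 6, all of this is definable.

Let $\mathcal F$ be a set of records. We say that $\mathcal F$ *assigns* a top $w$ to a call if it contains a record of that call such that:

- the result shape of the record is the shape of $w$; and
- from each function position of $w$, some chain of sources through records of $\mathcal F$ ends in the label of $w$ at that position.

These are reachability conditions. So the relation is definable, and it is monotone in $\mathcal F$.

Let $\Phi(\mathcal F)$ be the set of records obtained by executing a body and answering each subcall by some top that $\mathcal F$ assigns to it. A top is a shape with a bounded tuple of labels, and the test in line 3 is definable. Hence $\Phi$ is definable and monotone.

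By induction on $k$, the set $\Phi^k(\emptyset)$ consists of the records of the calls that terminate with recursion depth at most $k$, and it assigns exactly their results to them. The union of these sets is a fixed point, since a body has finitely many subcalls and a chain of sources is finite. So it is the least fixed point of $\Phi$, which is definable. ∎

**Theorem 10 (Leftmost-outermost schedulability is decidable).** *Given a left-linear TRS and a deterministic loop, it is decidable whether the loop is leftmost-outermost-schedulable.*

*Proof.* The call $\mathrm{Eval}(z_\varepsilon,\emptyset)$ is $\omega$-bounded. By Lemma 8, it terminates iff the run of $t_0$ is finite. This is decidable by Lemma 9 and Büchi's theorem. ∎

Determinism was used only to make the step at a redex unique. If the strategy always chooses the first matching rule in a fixed order, the same proof works for every loop of a left-linear TRS.

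## 5 Innermost Replays

Under innermost strategies, rules only pass on normal forms, so a simpler simulation suffices.

**Theorem 11 (Innermost schedulability is decidable).** *Given a left-linear TRS and a deterministic loop, schedulability is decidable for the innermost, leftmost-innermost, parallel-innermost, and max-parallel-innermost strategies.*

*Proof.* Call a step *admissible* if it is innermost and its event is in $E$. By determinism, two different admissible steps from a term are at parallel positions. They commute and keep their events. The standard diamond argument [12] gives:

(a) If a term has a finite maximal admissible derivation, then all its maximal admissible derivations are finite, end in the same term, and use the same events.

The *greedy replay* $t_0\to t_1\to\cdots$ proceeds in rounds. Each round performs, one after another, all steps that are admissible at its start. Define $X_n$ and $X_\omega$ for this replay. An admissible step stays available until it is performed. So the greedy replay performs it eventually, and it can be commuted to the front. Repeating this argument gives:

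(b) Every admissible derivation from a subterm of some $t_n$ uses only events of $X_\omega$.

Runs now consist of admissible leftmost-innermost steps. An innermost redex without an event in $E$ can never be removed. So by (a), if a term has an admissible derivation to a normal form, then its run reaches that normal form with the same events.

Lemma 7 holds for the greedy replay, with admissible steps in claim 1 and with claim 2 reduced to the uniqueness of the contractum $T(e)$. Indeed, a contracted redex with root $a$ has normal arguments. By claim 1 and (a), they are determined by $T(a)$. Claim 1 is preserved as before, and claim 3 is trivial.

We drop the parameter $P$ and simplify the procedures.

- Eval$(a)$ computes $w_i:=\mathrm{Arg}(a,i)$ from left to right and sets $w:=a(w_1,\dots,w_k)$. It returns $w$ if $w$ is not a redex. It returns $\mathrm{Rhs}(e,\varepsilon)$ if some $e\in E$ applies at the root of $w$. Otherwise it *fails*.
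- In the variable case, Rhs returns $\mathrm{Arg}(c,j)$ without a test.
- A call fails as soon as a subcall fails.

The proof of Lemma 8 applies with the same induction, and only the normal-form case of Rhs arises. Thus an $\omega$-bounded call terminates iff the run of its term is finite. It returns the top of the last term if this is normal, and fails otherwise. By (b), every call whose parameter occurs in the greedy replay is $\omega$-bounded. Lemma 9 also applies, with failure as one more result shape.

The loop is leftmost-innermost-schedulable iff $\mathrm{Eval}(z_\varepsilon)$ does not terminate. This is decidable.

For the other strategies, call a label $a$ *ready* if all calls $\mathrm{Arg}(a,i)$ return tops $w_i$. In that case let $w(a)=a(w_1,\dots,w_k)$. A label of the greedy replay is ready iff at some time it heads a subterm with normal arguments, and then $w(a)$ is the top of that subterm.

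Hence $X_\omega$ is the least set $X$ with the following property: if a ready label $a$ is initial or created by an event of $X$, and $e\in E$ applies at the root of $w(a)$, then $e\in X$. So $X_\omega$ is definable.

Every finite set of events terminates. To see this, use the lexicographic path order in which $a>b$ whenever $a$ is a proper subterm of $b$. Therefore the greedy replay is infinite iff $X_\omega$ is infinite, which is decidable. By (a), this is equivalent to innermost schedulability. It is also equivalent to parallel-innermost schedulability, since parallel-innermost steps can be sequentialized.

Finally, the loop is max-parallel-innermost-schedulable iff the greedy replay is infinite and each round contracts all innermost redexes. For an infinite greedy replay, the second condition fails iff it contains a ready label $a$ such that $w(a)$ is a redex without an event in $E$. This is definable as well. ∎

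## 6 Outermost and Parallel-Outermost Replays

In [16], leftmost loops and max-parallel loops are decided by almost the same construction. Under rescheduling the two outermost variants behave differently. The reason is that Lemma 7(3) fails without the leftmost restriction: an argument can be evaluated partly and then passed on. We use this to decrement counters that consist of postponed work.

Take a two-counter machine with states $1,\dots,k$, start state $1$, and halting state $k\ne1$. An instruction either increments a counter, or tests it for zero and decrements it if it is positive. Non-halting from zero counters is $\Pi^0_1$-complete [10].

We use registers $\vec x=x_0,\dots,x_N$ with $N=k+2$. Register $x_0$ always holds $0$. For $1\le i\le k$, register $x_i$ holds $1$ in state $i$ and $0$ otherwise. The last two registers hold the counters. The *numeral* of $n$ is $\mathsf S^n(\mathsf 0)$, where $\mathsf S(x)$ abbreviates $\mathsf s_1(\mathsf s_2(\mathsf s_3(x)))$.

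*Expressions*, with their values and durations at a vector $v\in\mathbb N^{N+1}$, are defined as follows.

| expression | value | duration |
|---|---|---|
| $x_j$ | $v_j$ | $0$ |
| $\mathsf S(x_j)$ | $v_j+1$ | $0$ |
| $\mathsf{dec}(\mathsf c_1,x_j)$ | $v_j-1$, undefined if $v_j=0$ | $4$ |
| $\mathsf{id}(r)$ | that of $r$ | $1+{}$that of $r$ |
| $\mathsf{if}(x_j,\mathsf c_3,\mathsf{id}(r),\mathsf{id}(r'))$ | that of $r$ if $v_j=0$, else that of $r'$ | $2+{}$that of the chosen branch |

We write $r[v]$ for $r$ with the numerals of $v$ substituted.

Choose expressions $r_0,\dots,r_N$ that compute the next configuration. They test the state registers in turn and then, if necessary, a counter. If all state registers are zero, they produce the initial configuration: $r_1$ returns $\mathsf S(x_0)$ and the others return $x_0$. By padding the branches with $\mathsf{id}$, we make all durations equal to one number $K$.

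Starting from $v^0=(0,\dots,0)$, these expressions produce the successive configurations $v^1,v^2,\dots$ of the machine.

The TRS has the following *working rules*, where $i=1,2,3$.

$$
\begin{aligned}
\mathsf F(\vec x)&\to\mathsf G(\mathsf{id}^{K+2}(\mathsf 0),\mathsf{dup}(r_0),\dots,\mathsf{dup}(r_N)) &\qquad \mathsf G(\mathsf 0,\vec x)&\to\mathsf F(\vec x)\\
\mathsf{if}(\mathsf 0,\mathsf c_3,y,y')&\to y & \mathsf{if}(x,\mathsf c_4,y,y')&\to y'\\
\mathsf{dec}(\mathsf c_4,x)&\to x & \mathsf c_i&\to\mathsf c_{i+1}\\
\mathsf{id}(x)&\to x & \mathsf s_i(x)&\to x\\
\mathsf{dup}(x)&\to\mathsf{fst}(x,x) & \mathsf{fst}(x,y)&\to x
\end{aligned}
$$

It also has *guard rules* $\ell\to\mathsf{stop}$ with the following left-hand sides. Underscores and omitted arguments stand for distinct variables.

- $\mathsf{dec}(\mathsf c_1,\mathsf s_3(\_))$, $\mathsf{dec}(\mathsf c_2,\mathsf s_1(\_))$, $\mathsf{dec}(\mathsf c_2,\mathsf 0)$, and $\mathsf{dec}(\mathsf c_3,\mathsf s_2(\_))$.
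- $\mathsf{if}(\dots,\mathsf s_2(\_),\dots)$ and $\mathsf G(\dots,\mathsf s_2(\_),\dots)$, for every argument position.
- $\mathsf H(\mathsf F(\dots,f(\dots),\dots))$, for every argument position and every symbol $f\notin\{\mathsf 0,\mathsf s_1\}$, and also for $f=\mathsf s_1$ in the halting register $x_k$.

The loop starts from $t=\mathsf H(\mathsf F(\mathsf 0,\dots,\mathsf 0))$ and proceeds as follows.

1. Apply the $\mathsf F$-rule and contract every $\mathsf{dup}$.
2. Reduce both copies of each expression to $\mathsf 0$, bottom-up and in all branches. The first copy always uses the first $\mathsf{if}$-rule. The second copy always uses $\mathsf c_3\to\mathsf c_4$ and the second $\mathsf{if}$-rule. This is possible because $\mathsf S(\mathsf 0)\to^*\mathsf 0$ and $\mathsf{dec}(\mathsf c_1,\mathsf 0)\to^*\mathsf 0$.
3. Contract every $\mathsf{fst}$, reduce $\mathsf{id}^{K+2}(\mathsf 0)$ to $\mathsf 0$, and apply the $\mathsf G$-rule.

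This is a ground cycle $t\to^+t$. It is deterministic, since the working rules do not overlap at the root. Each of its iterations contains both outcomes of every test.

**Lemma 12 (Infinite computations give replays).** *If the machine does not halt, then the loop is max-parallel-outermost-schedulable and outermost-schedulable.*

*Proof.* Suppose that $r$ has a value at $v$. Then $r[v]$ reaches the numeral of this value in exactly as many max-parallel-outermost steps as its duration, and no term on the way has root $\mathsf s_2$. This follows by induction, with two non-trivial cases.

- A conditional with $v_j=0$ takes a root step and then an $\mathsf{id}$-step. If $v_j>0$, it first contracts its four arguments and then uses the second $\mathsf{if}$-rule.
- For a numeral $u$ we have
$$\mathsf{dec}(\mathsf c_1,\mathsf S(u))\to\mathsf{dec}(\mathsf c_2,\mathsf s_2(\mathsf s_3(u)))\to\mathsf{dec}(\mathsf c_3,\mathsf s_3(u))\to\mathsf{dec}(\mathsf c_4,u)\to u.$$

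So $\mathsf H(\mathsf F(\vec x))[v^n]$ reaches $\mathsf H(\mathsf F(\vec x))[v^{n+1}]$ in a round consisting of an $\mathsf F$-step, $K+2$ parallel steps, and a $\mathsf G$-step.

For an outermost round, evaluate the arguments of $\mathsf G$ one after another, leaving the first argument until last. In a conditional with $v_j>0$, contract only $\mathsf c_3$ before the root step. In a decrement, alternate between the two arguments, starting with the second. No guard rule ever matches.

It remains to check that these derivations are replays. By induction on $n$, the following hold after $n$ rounds.

- The symbol $\mathsf F$ has the same label as after $n$ iterations of the loop.
- So does the $\mathsf 0$ at the bottom of each register. For $n>0$ this is, in both derivations, the initial label of the $\mathsf 0$ in $x_0$, because the first round builds every register from $x_0$.
- Every $\mathsf s_i$ in a register has a label created in one of the first $n$ iterations.

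Hence the $\mathsf F$-step creates the same labels as in the next iteration. The loop contracts every $\mathsf s_i$ that it creates, and such an event depends only on the label of $\mathsf s_i$. Every other step of the round consumes the same labels as the corresponding step of the iteration. For a conditional, that step is found in the first or the second copy, according to the outcome of the test. So all events belong to $E$. ∎

**Lemma 13 (Replays give infinite computations).** *If $t$ has an infinite parallel-outermost derivation using only working rules, then the machine does not halt.*

*Proof.* Call a parallel-outermost derivation with working rules *guarded* if no step starts from a term with root $\mathsf s_2$. By the second group of guard rules, the derivation of an argument of $\mathsf G$ or $\mathsf{if}$ is guarded for as long as it remains in that place.

We claim the following. If $r$ has a value at $v$, and a guarded derivation leads from $r[v]$ to a term with root $\mathsf 0$ or $\mathsf s_1$, then this term is the numeral of the value. We use induction on $r$.

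- If $r[v]$ is a numeral, any step produces the root $\mathsf s_2$ and ends the derivation.
- For $\mathsf{id}$, the first step is at the root.
- For a conditional with $v_j=0$, the first step selects the first branch. If $v_j>0$, the tested numeral cannot get past $\mathsf s_2$, so it never becomes $\mathsf 0$. The first root step then uses the second $\mathsf{if}$-rule. The earlier steps in the last argument, followed by all later steps, form a guarded derivation from the second branch.
- For a decrement, let $u_l$ be the numeral of $v_j$ without its first $l$ symbols. Before the first root step the term is $\mathsf{dec}(\mathsf c_i,u_l)$. We start with $(i,l)=(1,0)$, and each parallel step increases $i$, or $l$, or both, by one. The pairs $(1,2)$, $(2,0)$, $(2,3)$, $(3,1)$, and $(3,4)$ are redexes of guard rules only, so the derivation cannot continue from them. Thus $l\in\{i-1,i\}$ while $i\le3$, and the root step yields $u_2$, $u_3$, or $u_4$. Since $u_4$ has root $\mathsf s_2$, the only reachable term with root $\mathsf 0$ or $\mathsf s_1$ is $u_3$, the numeral of $v_j-1$.

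This proves the claim.

Without the rules for $\mathsf F$ and $\mathsf G$, the working rules terminate. So the infinite derivation applies these two rules alternately and infinitely often. Suppose that it has reached $\mathsf H(\mathsf F(\vec x))[v^n]$. After the $\mathsf F$-step, an argument $\mathsf{dup}(r_i[v^n])$ can only proceed by two root steps to $r_i[v^n]$.

After the next $\mathsf G$-step, no guard rule for $\mathsf H$ may match, since the derivation continues. So each argument of $\mathsf F$ has root $\mathsf 0$ or $\mathsf s_1$, and the halting register is $\mathsf 0$. By the claim, the arguments are the numerals of $v^{n+1}$. By induction, no configuration is halting. ∎

**Theorem 14 (Outermost schedulability is undecidable).** *Schedulability is $\Pi^0_1$-complete for the outermost, parallel-outermost, and max-parallel-outermost strategies, and for forbidden patterns given as part of the input. This holds even for left-linear TRSs and ground cycles whose rules do not overlap at the root.*

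*Proof.* Outermost steps and max-parallel-outermost steps are both parallel-outermost, and a replay of our loop uses only working rules. So by Lemmas 12 and 13, the loop is schedulable for any one of the three strategies iff the machine does not halt. Forbidden patterns include the outermost strategy.

For the upper bound, membership of a given event in $E$ is decidable by Lemma 6. Hence the finite replays that respect the strategy form a computable, finitely branching tree. By König's lemma, the loop is schedulable iff this tree has a node at every depth. ∎

## 7 Conclusion

We have treated a loop as a supply of steps and asked whether a strategy can run forever on this supply. This criterion includes the loops under strategies of [14, 15, 16], and it also yields non-periodic infinite derivations.

For left-linear TRSs and deterministic loops, it is decidable for leftmost-outermost rewriting and for four innermost strategies. It is undecidable for outermost and (max-)parallel-outermost rewriting and for forbidden patterns. The decidable strategies pass on an argument either untouched or in normal form. The others can pass on partly evaluated arguments, and these can serve as counters.

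Several questions remain open. Our decision procedures do not cover arbitrary non-deterministic loops or non-left-linear rules, such as the equality rule in the factorial example of [16]. We have not determined their complexity. Finally, the undecidability proof uses overlapping rules and the fact that collapsing steps leave no trace. It does not settle the case of orthogonal systems, or the variant with Lévy's finer labels.
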